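# RANDOMIZED SPARSE INTERPOLATION BY INDEPENDENT SHIFTS OF UNIVARIATE INTEGER POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that writes a univariate integer polynomial as a $t$-term combination of shifts $x^ef_j$ of given integer polynomials $f_1,\dots,f_m$, whenever such a combination exists. We assume that the exponents $e$ for each $f_j$ form an interval and that the shifts are linearly independent. The polynomials are black boxes and may be dense. The bit complexity is polynomial in $m$, $t$, the coefficient length and the logarithm of the degree. The algorithm also works modulo an irreducible sparse polynomial of comparable degree. As a consequence, a nonsingular integer Toeplitz system of exponential size, given by its non-zero diagonals and a sparse right-hand side, can be solved in expected time polynomial in the lengths of the input and the output. The corresponding interpolation problem in two variables is intractable unless NP = RP.

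## 1. Introduction

We study the problem of finding a sparse representation

$$f_0=\sum_{j=1}^m\ \sum_{0\le e<n_j}c_{j,e}\,x^ef_j \tag{1}$$

with rational coefficients $c_{j,e}$. Here $f_0,\dots,f_m$ are univariate integer polynomials, which the algorithm can evaluate with finite accuracy. We call the polynomials $x^ef_j$ *atoms*. When $m=1$ and $f_1=1$ this is the interpolation of a sparse polynomial, which Mansour [Man95] solved in polynomial time in the bit complexity model.

Besides $m$, there are three parameters: $t$ bounds the number of non-zero $c_{j,e}$, $d$ bounds the degrees and the lengths $n_j$, and $L$ bounds the coefficients of the $f_j$. The number of unknowns can be as large as $md$, so an algorithm that is polynomial in $\log d$ cannot even list them.

Our main result is that uniqueness makes this problem tractable. If the atoms on the right of (1) are linearly independent and a representation with at most $t$ terms exists, then a randomized algorithm finds it in time $poly(m,t,\log d,\log L)$. The same holds for a congruence modulo an irreducible polynomial $g$ of degree $d$, using values at the roots of $g$ only. The time is then also polynomial in the length of the sparse representation of $g$ (Theorem 5.2).

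We make no assumption on the angles between the atoms. For example, the polynomials $x^d+2x-1$ and $x^d-2x+1$ are coprime, so their shifts by $0\le e<d$ are independent. Both take the value $2^{-d}$ at $1/2$, so the matrix of these shifts has condition number $2^{\Omega(d)}$. The number of bits of accuracy that we use is still polynomial in $\log d$.

The main application is to structured linear algebra. Consider a consistent integer system of full column rank whose matrix consists of Toeplitz blocks. It is given by the block sizes, the non-zero diagonals and the non-zero entries of the right-hand side, with all positions written in binary. We solve it in expected time polynomial in the input length and the number of non-zero entries of the solution. We obtain the same bound for the Bézout coefficients of two coprime sparse polynomials. We also compute sparse remainders and inverses modulo an irreducible sparse polynomial, for inputs of comparable degree, with no assumption on the quotient.

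Earlier work on sparse interpolation mostly concerns a fixed basis; see [Zip79, BOT88, Man95] and the survey [Roc18]. Giorgi, Grenet, Perret du Cray and Roche [GGPR22] interpolate over the integers in nearly linear time and apply this to exact division, which is the case $m=1$ of (1) for sparse inputs. For $m=1$ one can evaluate the unknown polynomial as $f_0/f_1$. For $m\ge2$ a value of $f_0$ does not determine the values of the unknown polynomials. The fast algorithms for Toeplitz systems and Bézout identities [BGY80] use at least $d$ operations, and recent algorithms for sparse gcds [HG26] are also polynomial in $d$ rather than $\log d$. We know of no earlier algorithm for (1) that is polynomial in $\log d$, even for $m=2$ and explicit sparse inputs.

Several nearby problems are hard. Without independence, finding a sparse representation is NP-hard already when all $n_j=1$ [Nat95]. Plaisted [Pla84] proved that detecting a common factor of two sparse polynomials is NP-hard. Hence our independence assumption is coNP-hard to check, and the algorithm does not check it. We prove that in two variables the problem is hard even with independence.

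Our search has the shape of those in [GL89, KM93, Man95]: we keep a short list of sets of exponents, split each set in two, and prune. Those algorithms prune by Parseval's identity, which needs orthogonality. We prune by dimension. The shifts of a sparse relation are again relations, so the intervals around its support carry many relations, while independence bounds the total number. Minimizing a submodular function then finds a short list of intervals that covers the support.

To evaluate that function we approximate ranks of exponentially large matrices, by combining two known ideas. The first is that integrality limits the number of small non-zero singular values. This is due to Lück [Lüc94], and Elek [Ele10] used it for local estimation of Betti numbers. The second is that a Fourier transform turns a Toeplitz matrix into a Cauchy-like matrix [GKO95], whose off-diagonal blocks have small numerical rank [MRT05].

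*Remark.* We make no attempt to optimize the polynomial in the running time. The proof uses integrality and complex absolute values, and does not apply over finite fields.

Section 2 fixes the model. Section 3 gives the search, assuming approximate ranks, and Section 4 shows how to obtain them. Section 5 recovers the coefficients and states the main theorem. Section 6 bounds the precision, Section 7 gives the applications, and Section 8 treats two variables.

## 2. Preliminaries

**Notation:** Logarithms are to base 2 unless written $\ln$. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. The input consists of:

- an explicit $g\in\mathbb Z[x]$, irreducible over $\mathbb Q$, of degree $d\ge2$ and with $\tau$ terms;
- black boxes for $f_0,\dots,f_m\in\mathbb Z[x]$, of degree at most $\kappa d$, where $\kappa\ge1$ is an integer;
- a bound $L\ge2$ on $\|g\|$ and on all $\|f_j\|$, lengths $1\le n_j\le d$, and a bound $t\ge1$.

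From now on $poly(a,b,\dots)$ is a quantity bounded by a polynomial in the listed arguments and in $m,t,\tau,\kappa,\log d,\log L$.

The atom with *index* $(j,e)$ is $x^ef_j$. Put $n_0=1$ and

$$I=\{(j,e):0\le j\le m,\ 0\le e<n_j\}.$$

We also use indices outside $I$, but always with $0\le e<3d$. Thus every atom has degree at most $D=(\kappa+3)d$ and norm at most $L$.

For a set $V$ of indices, $r(V)$ is the dimension over $\mathbb Q$ of the span of its atoms modulo $g$. A *relation on $V$* is a vector $c\in\mathbb Q^V$ with $\sum c_{j,e}x^ef_j\equiv0\pmod g$. The relations on $V$ form a space of dimension $\nu(V)=|V|-r(V)$.

Let $\Delta_0$ be the least power of two with $\Delta_0\ge d$. For a power of two $\Delta$, a *$\Delta$-block* is a set of indices $\{(j,e):a\Delta\le e<(a+1)\Delta\}$. Its *neighbors* are the blocks obtained by replacing $a$ by $a\pm1$.

**Chernoff bounds:** The average of $O(\delta^{-2}\log(2/\gamma))$ independent copies of a random variable in $[0,1]$ is within $\delta$ of its mean with probability at least $1-\gamma$.

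**Singular values:** Adding a matrix of rank $q$, or deleting $q$ rows, changes the number of singular values above a positive threshold by at most $q$. Adding a matrix of norm $\zeta$ moves each singular value by at most $\zeta$. Multiplying rows by factors of at least 1 decreases no singular value. In a matrix of rank $\rho$, the product of the non-zero singular values is at least the absolute value of any $\rho\times\rho$ minor.

**Heights:** Let $F\subset\mathbb C$ be the splitting field of $g$. Its Galois group is transitive on the roots of $g$, and $\sigma$ denotes a uniformly random element of that group. Give each place $v$ of $F$ the weight $w_v=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. A weighted sum over the archimedean places is the same as an expectation over $\sigma$. The product formula says that $\sum_vw_v\log|\mu|_v=0$ for non-zero $\mu\in F$. The Mahler measure of $g$ is at most $\|g\|$, so every root $\beta$ satisfies

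$$\sum_vw_v\log\max(1,|\beta|_v)\le\frac{\log L}{d}. \tag{2}$$

See [BG06, Chapter 1]. The same bound on the Mahler measure, applied to $g$ and to its reverse, gives

$$\sum_{g(\beta)=0}\big|\ln|\beta|\big|\le2\ln L. \tag{3}$$

**The Black Box Model:** A query consists of a number $j$, an accuracy $p$, and a small disc that contains a root of $g$. The answer is within $2^{-p}$ of $f_j(\beta)$ for some root $\beta$ in the disc. Our discs are so small that the choice of $\beta$ does not matter (Section 6). If $g=x^d+1$ and $d$ is a power of two, the roots are roots of unity and this is the model of [Man95].

## 3. Searching for the exponents

In this section we locate the supports of all sparse relations on $I$. We assume a procedure $APPROX\_RANK$ with the following guarantee, which is proved in Section 4.

**THEOREM 3.1.** *Let $\Delta\le d$ be a power of two, and let $V$ be a union of $s$ $\Delta$-blocks, with exponents below $3d$. In time $poly(s,1/\epsilon,\log(1/\gamma))$ one can compute a number that is within $\epsilon\Delta$ of $r(V)$ with probability at least $1-\gamma$.*

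### 3.1. The main procedure

Suppose that $\nu(I)\le\nu_0$. Call an index *relevant* if it lies in the support of a relation on $I$ with at most $t$ non-zero entries. For $\Delta=\Delta_0,\Delta_0/2,\dots,1$ we construct a list $S_\Delta$ of $\Delta$-blocks that covers all relevant indices. The list $S_{\Delta_0}$ consists of the first block for each $j$.

For a set $U$ of $\Delta$-blocks, $|U|$ is the number of blocks, and $r(U)$ and $\nu(U)$ refer to their union. Define

$$\Phi(U)=\frac{|U|}{4t^2}-\frac{\nu(U)}{\Delta}.$$

Given $S_{2\Delta}$, we perform three steps.

1. Let $\mathcal C$ consist of those halves of blocks of $S_{2\Delta}$ that meet $I$, together with their right neighbors.
2. Find $U\subseteq\mathcal C$ such that $\Phi(U)$ is within $1/(4t)$ of the minimum of $\Phi$ over the subsets of $\mathcal C$.
3. Let $S_\Delta$ consist of the blocks of $U$ and their left neighbors, where these exist.

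We have $|\mathcal C|\le3|S_{2\Delta}|$. Since $\Delta<d$, every index $(j,e)$ in $\mathcal C$ satisfies $e<n_j+2\Delta<3d$.

**CLAIM 3.2.** *If $S_{2\Delta}$ covers all relevant indices, then so does $S_\Delta$.*

*Proof.* Let $c$ be a relation on $I$ with at most $t$ non-zero entries. Let $T$ consist of the $\Delta$-blocks that meet its support, and their right neighbors. Then $T\subseteq\mathcal C$ and $|T|\le2t$. Multiplying $c$ by $x^i$, for $0\le i<\Delta$, gives $\Delta$ relations on $T$.

Suppose that $c_{j,e}\ne0$ and that $S_\Delta$ does not cover $(j,e)$. Then $U$ contains neither the block of $(j,e)$ nor its right neighbor. So the indices $(j,e+i')$, $0\le i'<\Delta$, lie in $T\setminus U$. Restricting the $\Delta$ shifted relations to these indices gives the matrix

$$\big(c_{j,\,e+i'-i}\big)_{0\le i,i'<\Delta},$$

where $c$ is extended by zero. Its diagonal entries are non-zero, and each row has at most $t$ non-zero entries. The supports of the rows in a row basis must cover all $\Delta$ columns, so the rank is at least $\Delta/t$.

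The map that restricts a relation on $U\cup T$ to $T\setminus U$ has the relations on $U$ as its kernel. Hence $\nu(U\cup T)-\nu(U)\ge\Delta/t$, and

$$\Phi(U\cup T)\le\Phi(U)+\frac{2t}{4t^2}-\frac1t=\Phi(U)-\frac1{2t}.$$

This contradicts the choice of $U$. □

**CLAIM 3.3.** $|S_\Delta|\le8t^2(\nu_0+2m+3)$.

*Proof.* This is clear for $\Delta_0$. At later steps, at most $2(m+1)\Delta$ indices of $U$ lie outside $I$, and adding an index increases $\nu$ by at most one. Hence $\nu(U)\le\nu_0+2(m+1)\Delta$. Since $\Phi(\emptyset)=0$, we have $\Phi(U)\le1$, which gives $|U|\le4t^2(\nu_0+2m+3)$. Finally, $|S_\Delta|\le2|U|$. □

### 3.2. Choosing the blocks

It remains to implement step 2. We can write

$$\Phi(U)=\frac{r(U)}\Delta-\Big(1-\frac1{4t^2}\Big)|U|.$$

Rank is submodular, so $\Phi$ is submodular, and adding one block changes it by at most 1. We minimize it by subgradient descent on its Lovász extension [Lov83], as in [HK12]. We include the proof because our values are only approximate.

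**LEMMA 3.4.** *Let $\Phi$ be a submodular function on the subsets of an $s$-element set, with $\Phi(\emptyset)=0$, that changes by at most 1 when an element is added. Let $0<\epsilon\le1$. From $O(s^3/\epsilon^2)$ values of $\Phi$, each with error at most $\delta=\epsilon/(8s)$, one can find in time polynomial in $s$ and $1/\epsilon$ a set whose value is within $\epsilon$ of the minimum.*

*Proof.* Given $y\in[0,1]^s$, order the elements by decreasing $y$, and let $U_i$ consist of the first $i$ elements. Let the vector $b$ have the entry $\Phi(U_i)-\Phi(U_{i-1})$ at the $i$-th element. Summation by parts shows that $\langle b,y\rangle$ is a convex combination of $\Phi(U_0),\dots,\Phi(U_s)$. Submodularity gives $\langle b,1_V\rangle\le\Phi(V)$ for every set $V$. The approximate values give a vector $\tilde b$ within $2\delta$ of $b$ in each entry, so $\|\tilde b\|_2^2\le4s$.

Start at $y=0$ and repeat $M=\lceil16s^2/\epsilon^2\rceil$ times: replace $y$ by the point $y'$ of the cube nearest to $y-\delta\tilde b$. For a minimizer $V$,

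$$\|y'-1_V\|_2^2\le\|y-1_V\|_2^2-2\delta\langle\tilde b,y-1_V\rangle+4\delta^2s.$$

Summing over the iterations shows that in one of them

$$\langle\tilde b,y-1_V\rangle\le\frac s{2\delta M}+2\delta s\le\frac\epsilon2.$$

In that iteration some $U_i$ has $\Phi(U_i)\le\Phi(V)+\epsilon/2+2\delta s$. Return the queried set with the smallest estimate. This costs a further $2\delta$, and $2\delta s+2\delta\le\epsilon/2$. □

**THEOREM 3.5.** *Given a bound $\nu_0\ge\nu(I)$, a randomized algorithm computes in time $poly(\nu_0)$ a set of at most $8t^2(\nu_0+2m+3)$ indices of $I$. With probability at least $0.9$, this set contains the support of every relation on $I$ with at most $t$ non-zero entries.*

*Proof.* Run the $\log\Delta_0$ rounds, using Lemma 3.4 and $APPROX\_RANK$, and output the indices of $S_1$ that lie in $I$. If a list ever exceeds the bound of Claim 3.3, output the empty set. There are polynomially many calls to $APPROX\_RANK$. Choose $\gamma$ so that all of them succeed with probability at least $0.9$, and apply Claims 3.2 and 3.3. □

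## 4. Approximating the rank

In this section we prove Theorem 3.1. We first evaluate the atoms at random roots of $g$, and show that the resulting matrix has about $r(V)$ singular values that are not tiny. This matrix is exponentially large. We then show that it is nearly block diagonal after a Fourier transform, so that it suffices to sample a few small diagonal blocks.

### 4.1. Evaluating at random roots

For a root $\beta$ let $H(\beta)=L\max(1,|\beta|)^D$. This bounds the absolute value of every atom at $\beta$. Put $\eta=(\kappa+4)\log L$.

**LEMMA 4.1.** *Let $a_1,\dots,a_\rho$ be atoms and $\beta_1,\dots,\beta_\rho$ roots of $g$. If $\mu=\det(a_k(\beta_i))\ne0$, then*

$$E_\sigma\left[\log\frac{|\sigma\mu|}{\prod_iH(\sigma\beta_i)}\right]\ge-\rho\eta.$$

*Proof.* The atoms have integer coefficients, so $|\mu|_v\le\prod_i\max(1,|\beta_i|_v)^D$ at every non-archimedean place. By the product formula,

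$$E_\sigma[\log|\sigma\mu|]\ge-D\sum_i\ \sum_{v\nmid\infty}w_v\log\max(1,|\beta_i|_v).$$

The expected logarithm of the denominator is $\rho\log L$ plus $D$ times the same double sum over the archimedean places. By (2), the difference is at least $-\rho(1+D/d)\log L=-\rho\eta$. □

**LEMMA 4.2.** *Let $V$ be a set of $n$ indices, and let $\beta_1,\dots,\beta_q$ be independent uniform roots of $g$. Let $Y$ be the $q\times n$ matrix with entries $a(\beta_i)/H(\beta_i)$, where $a$ ranges over the atoms of $V$.*

*(a) The rank of $Y$ is at most $r(V)$, and $E[r(V)-\operatorname{rank}Y]\le n(1-1/n)^q$.*

*(b) For $B>0$, the expected number of singular values of $Y$ in the interval $(0,2^{-B})$ is at most $n\big(\eta+\log((q+1)n)\big)/B$.*

*Proof.* (a) Write $r=r(V)$; we may assume $r\ge1$. Evaluation at all $d$ roots maps a $\mathbb Q$-basis of $\mathbb Q[x]/(g)$ to a basis of $\mathbb C^d$. So the $d$ possible rows span a space of dimension $r$.

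Fix $r$ roots with independent rows. Their images under $\sigma$ also have independent rows, and each image is a uniform root. A subspace of dimension $\rho$ contains at most $\rho$ of these $r$ rows. Taking expectations, it contains the row of a uniform root with probability at most $\rho/r$. So when the current rank is $\rho$, a new row increases it with probability at least $(r-\rho)/r$. Each new row therefore multiplies the expected deficiency by at most $1-1/r\le1-1/n$.

(b) Condition on the Galois orbit of the tuple $(\beta_1,\dots,\beta_q)$. The tuple is then the image under $\sigma$ of a fixed tuple, and the rank $\rho$ is constant. Choose a non-zero $\rho\times\rho$ minor for the fixed tuple. By Lemma 4.1, the product of the non-zero singular values has expected logarithm at least $-\rho\eta$.

The entries of $Y$ have absolute value at most 1, so each singular value is at most $(q+1)n$. If $b$ of the non-zero ones are below $2^{-B}$, then the logarithm of the product is at most $\rho\log((q+1)n)-bB$. Comparing the two bounds proves the claim. □

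### 4.2. Listing the roots in a cell

Let $K_0\ge1$ be an integer and let $0<\delta<1$. Choose $K\in[K_0,K_0+1)$ and $\varphi\in[0,1)$ uniformly among the multiples of $2^{-h}$, where $h=\lceil\log(d/\delta)\rceil+5$.

Call a root *near* if $\big|\ln|\beta|\big|\le K/d$, and *far* otherwise. By (3),

$$\text{at most a fraction }2\ln L/K_0\text{ of the roots are far.} \tag{4}$$

For $0\le a<\Delta_0$ put $\theta_a=\varphi/d+2\pi a/\Delta_0$. *Cell $a$* is the set of points

$$z=\exp(i\theta_a+u/d),\qquad|\operatorname{Re}u|\le K,\quad0\le\operatorname{Im}u<2\pi d/\Delta_0.$$

The cells partition the near roots.

**LEMMA 4.3.** *Every cell contains at most $W=poly(K_0)$ roots. With probability at least $1-\delta$ over $K$ and $\varphi$, the roots in any given cell can be listed, each to $p$ bits, in time $poly(K_0,p,\log(1/\delta))$.*

*Proof.* Write $g=\sum_{l=1}^\tau g_lx^{e_l}$ and $G(u)=g(\exp(i\theta_a+u/d))$. Then $|G(u)|\le L\exp|u|$, and the $k$-th Taylor coefficient of $G$ has absolute value at most $L/k!$.

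The vector $(d^kG^{(k)}(0))_{0\le k<\tau}$ is the product of the nonsingular integer matrix $(e_l^k)$ with a vector whose entries have absolute value at least 1. The entries of the inverse matrix are at most $\tau!\,d^{\tau^2}$. So some $G^{(k)}(0)$ with $k<\tau$ has absolute value at least $2^{-poly}$.

Put $\varrho=K+8$. By Cauchy's estimate there are a point $u_0$ with $|u_0|\le1$ and an explicit $w=poly(K_0)$ such that $|G(u_0)|\ge2^{-w}$, and $|G|\le2^w$ within distance $8\varrho$ of $u_0$. The cell lies within distance $\varrho$ of $u_0$. By Jensen's formula, $G$ has at most $W=2w$ zeros within distance $4\varrho$.

Divide $G$ by the Blaschke product of its zeros in the disc of radius $4\varrho$. The quotient has no zeros in that disc, is bounded by $2^w$, and is at least $2^{-w}$ in absolute value at $u_0$. By Harnack's inequality it is at least $2^{-5w}$ within distance $2\varrho$. Therefore, if $|u-u_0|\le2\varrho$ and $u$ is at distance at least $\xi\le1$ from every zero, then

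$$|G(u)|\ge2^{-5w}\big(\xi/(8\varrho)\big)^{W}.$$

Truncate and round the Taylor series to get a polynomial $\tilde G$ whose error is smaller than this bound for $|u|\le2\varrho+1$. Its length is $poly(K_0,\log(1/\xi))$. Apply Rouché's theorem to the components of the union of the $\xi$-discs around the zeros of $G$. It shows that, in a neighborhood of the cell, the zeros of $\tilde G$ and $G$ can be matched within distance $2W\xi$. The zeros of the dense polynomial $\tilde G$ can be approximated to any number of bits in polynomial time [Pan02].

For small enough $\xi$ we can decide which zeros lie in the cell, provided that none is within $2^{-h}$ of its boundary in the coordinate $u$. Over all cells, each root excludes at most three values of $K$ and three values of $\varphi$. So this condition fails with probability at most $6d2^{-h}\le\delta$. □

We give every cell $W$ *slots* and place its roots in distinct slots. A uniformly chosen slot is then either empty or a uniform near root.

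### 4.3. Splitting into windows

Let $V$ be a union of $s$ $\Delta$-blocks, with $\Delta\le d$, and let $\omega=\exp(2\pi i/\Delta)$. Consider the row of values of the atoms of $V$ at a point $z$. Apply the unitary Fourier transform to the columns of each block. For the block starting at $(j,e_0)$, column $k$ becomes

$$\frac1{\sqrt\Delta}\sum_{e=0}^{\Delta-1}\omega^{-ke}z^{e_0+e}f_j(z)=\frac{z^{e_0}f_j(z)(1-z^\Delta)}{\sqrt\Delta}\cdot\frac{\omega^k}{\omega^k-z}. \tag{5}$$

Let $R\le\Delta$ be a power of two. For $0\le l<\Delta/R$, *window $l$* consists of the columns $lR\le k<(l+1)R$ of every block, and of the cells $a$ with $lR/\Delta\le a/\Delta_0<(l+1)R/\Delta$. A window has $sR$ columns.

**LEMMA 4.4.** *For every $P\ge1$ there is a power of two $R=poly(K_0,P,1/\delta)$ such that the following holds whenever $\Delta\ge R^2$. Take any list of roots from the cells of one window, and the columns (5) outside that window. The resulting matrix is the sum of a matrix of rank at most $\delta sR$ and a matrix whose entries are at most $2^{-P}$ in absolute value.*

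*Proof.* Put $\lambda=\delta/6$. At a near root, (5) is at most $\Lambda=\sqrt d\,L\exp((\kappa+3)(K_0+1))$ in absolute value. Let $p$ be the least integer with $(1+\lambda)^{-p}\Lambda\le2^{-P}$. Let $R$ be the least power of two that is at least $\max(K_0+1,p)/\lambda$. Since $R^2\le\Delta\le d$, we have $K\le d$.

Let $c=\omega^{(l+1/2)R}$ be the center of the window. A root $z$ in its cells satisfies

$$|z-c|\le\frac{\pi R+1+2K}\Delta\le(1+\lambda)\frac{\pi R}\Delta.$$

Call $k$ *distant* if the angle between $\omega^k$ and $c$ is at least $\theta=(1+4\lambda)\pi R/\Delta$. Since $\theta\le2\pi/R$, we have $\theta^2/24\le\lambda/2$. So a distant $k$ satisfies

$$|\omega^k-c|\ge\theta\Big(1-\frac{\theta^2}{24}\Big)\ge(1+\lambda)^2\frac{\pi R}\Delta.$$

At most $4\lambda R+1\le5\lambda R$ values of $k$ are outside the window and not distant. Their columns contribute rank at most $5\lambda sR$.

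For distant $k$, substitute into (5) the identity

$$\frac1{\omega^k-z}=\sum_{i=0}^{p-1}\frac{(z-c)^i}{(\omega^k-c)^{i+1}}+\Big(\frac{z-c}{\omega^k-c}\Big)^p\frac1{\omega^k-z}.$$

Within a block, each of the first $p$ terms gives a function of $z$ times a function of $k$. These terms contribute rank at most $sp\le\lambda sR$ in total. The last term contributes at most $(1+\lambda)^{-p}\Lambda\le2^{-P}$ to each entry. □

If $\Delta<R^2$ we reset $R=\Delta$. There is then a single window, of polynomial size, and the conclusion of the lemma holds trivially.

### 4.4. The estimate

*Proof of Theorem 3.1.* We may assume $\epsilon\le1$. Put $n=s\Delta$, $r=r(V)$ and $\delta=\epsilon/(8s)$. Define, in this order,

$$N=n\Big\lceil\ln\frac1\delta\Big\rceil,\qquad B=\Big\lceil\frac{\eta+\log((N+1)n)}\delta\Big\rceil,$$

$$K_0=\Big\lceil\frac{2N\ln L}{\delta n}\Big\rceil,\qquad P=B+2+\Big\lceil\log\frac{nN}\delta\Big\rceil,$$

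and take $R$ from Section 4.3. The numbers $N/\Delta$, $B$, $K_0$, $P$ and $R$ are all $poly(s,1/\epsilon)$.

Consider the following experiment, which the algorithm does not carry out in full. Draw $q$ from the Poisson distribution with mean $N$, draw $q$ independent uniform roots, and form the matrix $Y$ of Lemma 4.2. Let $X$ be the sum of three counts:

- the deficiency $r-\operatorname{rank}Y$;
- the number of singular values of $Y$ in $(0,2^{-B})$;
- the number of rows that come from far roots.

Each count has expectation at most $\delta n$. For the first, use Lemma 4.2(a) and $E[(1-1/n)^q]=\exp(-N/n)$. For the second, use Lemma 4.2(b) and the concavity of the logarithm. For the third, use (4). So $E[X]\le3\delta n$.

Delete the far rows, multiply each remaining row by its factor $H(\beta)$, and apply the transform (5). The resulting matrix $Y'$ has rank at most $r$, and at least $r-X$ of its singular values are at least $2^{-B}$.

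Let $C_l$ be the submatrix of $Y'$ with the rows and columns of window $l$, and let $C$ be the block diagonal matrix formed by the $C_l$. Applying Lemma 4.4 to each of the $\Delta/R$ windows gives

$$Y'=C+Z_1+Z_2,\qquad\operatorname{rank}Z_1\le\delta n,$$

where the entries of $Z_2$ are at most $2^{-P}$ in absolute value. With probability at least $1-\delta$ we have $q\le N/\delta$, and then $Z_2$ has norm at most $2^{-B-2}$.

Let $r^-$ count the singular values of $C$ that are at least $2^{-B-1}$, and let $r^+$ count those that exceed $2^{-B-2}$. When $q\le N/\delta$,

$$r-X-\delta n\le r^-\le r^+\le r+\delta n.$$

Both counts always lie in $[0,n]$. Hence $E[r^-]$ and $E[r^+]$ are within $5\delta n$ of $r$.

One *trial* of the algorithm chooses $K$, $\varphi$ and a uniform window $l$, and generates only $C_l$. In the experiment, the multiplicities of the roots are independent Poisson variables with mean $N/d$. So we may generate $C_l$ by drawing uniform slots of the window and discarding the empty ones. The number of slots drawn is Poisson, with mean

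$$\frac Nd\cdot W\cdot\frac{\Delta_0R}\Delta\le\frac{2WRN}\Delta=poly(s,1/\epsilon).$$

This distribution can be sampled in polynomial time with total variation error $\delta$.

The trial computes a Gaussian rational matrix $\tilde C$ within $2^{-B-4}$ of $C_l$ in norm. It counts exactly the singular values of $\tilde C$ above $3\cdot2^{-B-3}$, from the characteristic polynomial of $\tilde C^*\tilde C$. This count lies between the contributions of window $l$ to $r^-$ and to $r^+$. The trial returns $\Delta/R$ times the count, a number in $[0,n]$.

Allowing for the sampling error and for the failure of Lemma 4.3, the mean of a trial is within $7\delta n$ of $r$. By the Chernoff bound, the average of $O(\delta^{-2}\log(2/\gamma))$ trials is within $8\delta n=\epsilon\Delta$ of $r$ with probability at least $1-\gamma$. □

## 5. Recovering the coefficients

### 5.1. Solving on a known support

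**LEMMA 5.1.** *Suppose that $u$ given atoms are independent modulo $g$, and that $f_0$ is congruent to a rational combination of them. Then the coefficients can be found in time $poly(u)$, with probability at least $0.9$.*

*Proof.* We may assume $u\ge1$. We first bound the coefficients. Some $u$ roots give a nonsingular matrix of values. By Cramer's rule each coefficient is a ratio $\mu'/\mu$ of two $u\times u$ determinants of values of atoms. At every place, both determinants are at most $\prod_i\max(1,|\beta_i|_v)^D$, with an extra factor $u!L^u$ at the archimedean places. By (2) and the product formula, the logarithmic height of the ratio is at most $\ell=\lceil u(\eta+\log u)\rceil$. The ratio is rational, so its numerator and denominator are at most $2^\ell$ in absolute value.

Put $q=5u^2$, $B=100u(\eta+\log((q+1)u))$ and $K_0=\lceil200q\ln L\rceil$, and consider $q$ independent uniform roots. By Lemma 4.2 and (4), with probability at least $0.97$ all of them are near, and the matrix of values has rank $u$ and smallest singular value at least $2^{-B}$. Conditioning on all the roots being near does not decrease this probability. We sample uniform near roots by drawing slots, each of which is non-empty with probability at least $1/(3W)$. We allow failure probability $0.01$ for this sampling and $0.01$ for Lemma 4.3.

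Let $c$ be the true coefficient vector. If the matrix and the vector of values of $f_0$ are known within $\zeta\le2^{-B-1}$ in norm, then the least squares solution is within $2^{B+1}\zeta(1+\|c\|_2)$ of $c$. Choose $\zeta=2^{-poly(u)}$ so that this is below $2^{-2\ell-1}$. Continued fractions then recover $c$ exactly. □

### 5.2. The complete algorithm

**THEOREM 5.2.** *Let $g\in\mathbb Z[x]$ be irreducible over $\mathbb Q$, of degree $d\ge2$, and given by its $\tau$ terms. Let $f_0,\dots,f_m\in\mathbb Z[x]$ have degree at most $\kappa d$ and be given by black boxes. Let $\|g\|,\|f_j\|\le L$. Suppose that the polynomials*

$$x^ef_j,\qquad1\le j\le m,\quad0\le e<n_j,$$

*are linearly independent over $\mathbb Q$ modulo $g$, and that $f_0$ is congruent modulo $g$ to a rational combination of at most $t$ of them. Given $t$, $\kappa$, $L$ and the $n_j$, a randomized algorithm finds this combination with probability at least $2/3$. Its bit complexity is polynomial in $m,t,\tau,\kappa,\log d$ and $\log L$.*

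*Proof.* Independence gives $n_j\le d$ and $\nu(I)\le1$. The representation of $f_0$ is a relation on $I$ with at most $t+1$ non-zero entries. Apply Theorem 3.5 with $\nu_0=1$ and with $t+1$ in place of $t$. Then apply Lemma 5.1 to the resulting atoms with $j\ge1$. □

The answer is unique, so repeating the algorithm and taking the most frequent output makes the failure probability exponentially small.

## 6. Precision accuracy

Apart from the root finding of Lemma 4.3 and the Poisson sampling, the only inexact quantities are the values of atoms, and the sums (5), at near roots. Each is needed to polynomially many bits.

As a function of $z$, each is a polynomial of degree at most $D$ and norm at most $\sqrt d\,L$. On the disc $|z|\le\exp((K+1)/d)$, such a polynomial and its derivative are bounded by

$$D\sqrt d\,L\exp\big((\kappa+3)(K+1)\big).$$

The logarithm of this bound is polynomial. So it suffices to know each root to polynomially many bits, and two roots in a query disc of that size give the same values to the accuracy we need.

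Powers of $z$ are computed by repeated squaring. The geometric sum in (5) is computed, without division, as $\prod_{i<\log\Delta}\big(1+(z\omega^{-k})^{2^i}\big)$. All intermediate values are at most $2^{poly}$. Hence polynomial working precision suffices, and all the running times above count bit operations.

## 7. Applications

We first remove the modulus.

**COROLLARY 7.1.** *Let $f_0,\dots,f_m\in\mathbb Z[x]$ have norm at most $L$, and let their degrees and the lengths $n_j$ be at most $d'$. Suppose that the atoms on the right of (1) are linearly independent, and that (1) has a solution with at most $t$ terms. Then that solution can be found with probability at least $2/3$, from approximate values at roots of unity, in time polynomial in $m,t,\log d'$ and $\log L$.*

*Proof.* Let $d$ be the least power of two above $2d'$. The polynomial $g=x^d+1$ is irreducible, and two polynomials of degree below $d$ are congruent modulo $g$ only if they are equal. Apply Theorem 5.2. □

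When the $f_j$ are explicit sparse polynomials, no bound $t$ is needed. For $t=1,2,4,\dots$, run the algorithm $t$ times, stopping each run at its time bound, and check each output by exact sparse multiplication. The final answer is always correct. Once $t$ reaches the true number of terms, the round fails with probability at most $3^{-t}$. So the expected time is polynomial in the input length and the true number of terms.

**COROLLARY 7.2.** *Let $M$ be an integer matrix of full column rank, partitioned into a grid of rectangular Toeplitz blocks. Suppose that $M$ is given by the block sizes and the non-zero diagonals, and an integer vector $b$ by its non-zero entries, with all numbers in binary. If $My=b$ has a solution, then it can be computed in expected time polynomial in the input length and the number of non-zero entries of $y$.*

*Proof.* Let $N$ bound the dimensions of $M$, and let block $(i,j)$ have size $r_i\times n_j$, with $i\ge0$ and $j\ge1$. Encode its diagonals as a Laurent polynomial $M_{ij}$ with exponents in $(-N,N)$. Encode the pieces of $y$ and $b$ as polynomials $y_j$ and $b_i$. The system says that for each $i$,

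$$\sum_jM_{ij}y_j+u_i+v_i=b_i$$

for some $u_i$ with exponents in $[-N,0)$ and some $v_i$ with exponents in $[r_i,2N)$.

Multiply equation $i$ by $x^{(3i+1)N}$ and add. The equations occupy disjoint ranges of exponents, so we obtain one equivalent identity of the form (1), in which the unknowns are the coefficients of the $y_j$, $u_i$ and $v_i$. Its atoms are independent: a homogeneous solution has $My=0$, hence $y=0$, and hence $u_i=v_i=0$. If $y$ has $t$ non-zero entries and there are $k$ non-zero diagonals, then the full solution has at most $t(k+1)$ terms. Apply Corollary 7.1 and the procedure that follows it. □

**COROLLARY 7.3.** *Let $P,Q\in\mathbb Z[x]$ be non-constant and coprime over $\mathbb Q$, and given by their terms. The unique $A,B\in\mathbb Q[x]$ with*

$$AP+BQ=1,\qquad\deg A<\deg Q,\quad\deg B<\deg P$$

*can be computed in expected time polynomial in the input length and the number of terms of $A$ and $B$.*

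*Proof.* Coprimality is exactly the independence of the shifts involved. □

**COROLLARY 7.4.** *Let $g$ be as in Theorem 5.2. Let $P,Q\in\mathbb Z[x]$ be black boxes of degree at most $\kappa d$ and norm at most $L$, with $Q\not\equiv0\pmod g$. Suppose that the residue of $P/Q$ modulo $g$, of degree below $d$, has at most $t$ terms. Then it can be found with probability at least $2/3$ in time polynomial in $t,\tau,\kappa,\log d$ and $\log L$.*

*Proof.* Take $f_0=P$, $f_1=Q$ and $n_1=d$. The atoms are independent because $\mathbb Q[x]/(g)$ is a field. □

The case $P=1$ computes inverses. The case $Q=1$ computes remainders, and shows that a sparse integer polynomial of degree below $d$ can be interpolated from its values at the roots of any irreducible sparse polynomial of degree $d$.

## 8. Multi-variate polynomials

The algorithm of [Man95] extends to any number of variables. Corollary 7.1 does not, unless NP = RP. In the two-variable problem the atoms are $x^ay^bf_j$, where $(a,b)$ ranges over a rectangle $[0,n_j)\times[0,n'_j)$.

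**THEOREM 8.1.** *Suppose that a randomized algorithm solves the two-variable problem, under the promise that the atoms are independent and that a representation with at most $t$ terms exists, in time polynomial in $t$ and the input length. Then NP = RP. This holds even if $f_0=1$ and every $f_j$ is given explicitly and has at most two terms, with coefficients $\pm1$.*

*Proof.* By [VV86], it suffices to find the satisfying assignment of a formula $\psi$ in $n$ variables that has exactly one. Take a reversible circuit [Tof80] of polynomial size on bits $b_0,\dots,b_{N-1}$ with the following property. If the first $n$ bits hold an assignment and the others are zero, then at the end $b_{N-1}$ is the value of $\psi$. By inserting swaps, we may assume that each gate acts on three adjacent bits.

For a head position $0\le p\le N$, encode the bits by

$$u=\sum_{i<p}b_i2^i,\qquad v=\sum_{i\ge p}b_i2^{N-1-i}.$$

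This is a bijection onto the rectangle $[0,2^p)\times[0,2^{N-p})$. The bits next to the head are the leading bits of $u$ and $v$. Consider a step that moves the head by one, or applies a gate to $b_{p-3},b_{p-2},b_{p-1}$. It is a bijection between two such rectangles, and it is a translation on each of at most eight subrectangles. Write the circuit as polynomially many such steps, starting and ending with $p=N$.

We build a layered graph. For $i<n$, layer $i$ has the vertices $(u,0)$ with $0\le u<2^i$, and each is joined to $(u,0)$ and $(u+2^i,0)$ in layer $i+1$. From layer $n$ on, the layers are the full rectangles, and consecutive layers are joined by the bijections of the steps. Finally, a *ground* vertex is joined to every vertex of the last layer with $b_{N-1}=1$.

Without the ground, the graph is a forest. The component of the root has one vertex in the last layer for each assignment. Every other component is a path with one vertex in the last layer. Since $\psi$ has one satisfying assignment, each component has at most one edge to the ground. So the whole graph is a forest.

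Assign the monomial $x^{u+i2^N}y^v$ to the vertex $(u,v)$ of layer $i$, and assign 0 to the ground. The atom of an edge is its earlier endpoint minus its later endpoint. These atoms are independent because the graph is a forest. They form polynomially many families, each consisting of the shifts of one monomial or binomial over a rectangle.

The root has the monomial 1, which is the sum of the atoms along the path from the root to the ground. This path has polynomial length, and by independence it gives the only representation of $f_0=1$. Its first $n$ edges spell out the satisfying assignment. □
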